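# Variance Reduction for Every Symmetric Convex Loss: Non-Decomposable Measures at the Cost of a Linear SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction is well understood for losses that are averages over examples. It has been extended to the area under the ROC curve (AUC) through an identity special to the square loss. We show that decomposability can be replaced by symmetry. Let the loss be any convex Lipschitz function of the $n$ scores that is unchanged when examples with the same label are permuted. Our stochastic proximal algorithm reaches accuracy $\epsilon$ with $\tilde O(n+\sqrt n/\epsilon)$ accesses to single examples, or $\tilde O(n+\sqrt{n/(\beta\epsilon)})$ with a $\beta$-strongly convex regularizer. For the hinge surrogates of AUC, partial AUC, two-way partial AUC and the break-even point, this gives the running time of accelerated variance reduction for a linear SVM. The access bound also holds for monotone symmetric aggregates of arbitrary convex Lipschitz losses, where it is optimal up to logarithms for $\epsilon\lesssim n^{-1/2}$.

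## 1 Introduction

When one class is rare, classifiers are judged by measures such as AUC, partial AUC, the precision–recall break-even point and average precision. The contribution of an example to these measures depends on the scores of all the others. The same is true of their convex surrogates, so a random example does not give an unbiased gradient.

For losses that do decompose, SVRG and its proximal version (Johnson and Zhang, 2013; Xiao and Zhang, 2014) remove most of the cost of a large sample. Accelerated variance reduction (Shalev-Shwartz and Zhang, 2016; Allen-Zhu, 2017) trains a linear SVM on $n$ examples in $\mathbb R^d$ in time
$$\tilde O\big(nd+\sqrt n\,d\,\Gamma\big).\tag{1}$$
Here $\Gamma\approx1/\epsilon$, or $\Gamma\approx1/\sqrt{\beta\epsilon}$ under $\beta$-strong convexity. The usual statistical accuracy corresponds to $\Gamma=\sqrt n$, where (1) is nearly linear in the input size.

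For AUC, Ying et al. (2016) expanded the pairwise square loss into a saddle-point problem over single examples. Natole et al. (2018) derived a proximal method from it. Dan and Sahoo (2019) added variance reduction, obtaining VRSPAM, and asked whether the method could be accelerated and extended to other non-decomposable measures. Other pairwise losses can at least be sampled pair by pair. That option is lost for partial AUC, where the weight of a pair depends on its rank.

General methods pay a polynomial price. Stochastic methods with buffers converge at rate $T^{-1/4}$ (Kar et al., 2014). For spectral risks, Mehta et al. (2024) reduce variance for a smoothed objective, and Ge and Jiang (2024) treat the exact objective with a full pass for each update of the weights. The table lists bounds for linear scores. It assumes $d\le n$ and nearly linear-time oracles for the loss and regularizer, and it omits logarithms.

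| Method | Time | Passes at $\Gamma=\sqrt n$ |
|---|---|---|
| Smoothing (Nesterov, 2005; Zhang et al., 2012) | $nd\,\Gamma$ | $\sqrt n$ |
| Row and column sampling (Palaniappan and Bach, 2016; Carmon et al., 2019) | $nd+n\sqrt d\,\Gamma$ | $\sqrt{n/d}$ |
| Cutting planes (Lee et al., 2015) | $nd^2$ | $d$ |
| **This paper**, for $\Gamma\le d\sqrt n$ | $nd+\sqrt n\,d\,\Gamma$ | $1$ |

For $\Gamma>d\sqrt n$, the cutting-plane bound is already below (1).

This paper removes the price using a property that all these measures share: they ignore the order of the examples within a class. We construct one saddle-point formulation for every convex Lipschitz loss with this symmetry. It has $O(\Gamma)$ auxiliary variables, and they worsen the conditioning by only logarithmic factors. We then solve it by an accelerated variance-reduced method. Theorems 2 and 3 are the main results.

Several ingredients are known. The formulation uses majorization (Hardy et al., 1934; compare Kusuoka, 2001), the threshold formula for top-$k$ sums (Rockafellar and Uryasev, 2000), and the binary-tree representation of prefix sums (as in Dwork et al., 2010). The algorithm combines mirror-prox (Nemirovski, 2004), the snapshot momentum of Allen-Zhu (2017), and the snapshot anchoring of Carmon et al. (2019) and Alacaoglu and Malitsky (2022). Its correction of the dual rewards is in the spirit of Steinhardt and Liang (2014). Yu et al. (2024) apply variance-reduced mirror-prox to a maximum of smooth finite sums. Our components have smoothness of order $1/\epsilon$, so we need acceleration as well.

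## 2 Formulation

The data are $(x_i,y_i)$, $i\le n$, with $y_i\in\{+,-\}$ and class sizes $n_+,n_-$. One class may be empty. Put $f_i(w)=x_i^Tw$ and $f=(f_1,\dots,f_n)$. The problem is
$$\min_{w\in\mathbb R^d}\ F(w)=\Phi(f(w))+\Omega(w).$$
Our assumptions are:

- $\Phi:\mathbb R^n\to\mathbb R$ is convex and invariant under permutations within each class.
- $|\Phi(s)-\Phi(s')|\le G\sum_i|s_i-s_i'|/n_{y_i}$.
- $\|x_i\|\le M$, and $\Omega$ is proper, closed and convex.

In the *convex case*, $F$ has a minimizer of norm at most $R$, and $\Gamma=1+GMR/\epsilon$. In the *strongly convex case*, $\Omega$ is $\beta$-strongly convex and minimized at $0$, and $\Gamma=1+GM/\sqrt{\beta\epsilon}$. The notation $\tilde O$ hides powers of $\log(n\Gamma/\delta)$, where $\delta$ is the failure probability.

A *proximal step* minimizes $\Omega$, or $\Phi$, plus a positive multiple of the squared distance to a given point, over a ball. For $\Phi$ we use the norm $\|s\|_n^2=\sum_is_i^2/n_{y_i}$. A step for $\Phi$ has *size* $K$ if the classes split into $K$ blocks on which the given point and the center of the ball are constant. By symmetry and uniqueness the answer is constant on these blocks too. Such a step is therefore a problem in $K$ variables, and it does not involve the features.

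We now reformulate the problem on a ball $\|w-w_0\|\le R$ that contains a minimizer. After translating and rescaling, this is the unit ball, $G=M=1$, and the $f_i$ are affine. Fix a resolution $\gamma\in(0,1]$. The following objects are defined separately in each class, whose size we call $N$.

**Cells and blocks.** Number the examples so that $f_1(0)\ge\dots\ge f_N(0)$. For $j\in\mathbb Z$ define the cell $C_j=\{i:2j\le f_i(0)<2j+2\}$, and put
$$z^0_i=2j+1\ \ (i\in C_j),\qquad H_j=\bigcup_{l\ge j+2}C_l,\qquad A_j=C_{j-1}\cup C_j\cup C_{j+1},\qquad p_j=\frac{|A_j|}N .$$
Note that $\sum_jp_j\le3$. Call $k\in\{1,\dots,N\}$ a *knot* if it is a multiple of $\lceil\gamma N\rceil$ or the last index of a cell. Cutting after each knot splits the class into blocks. A block-constant vector $z$ will stand in for the sorted scores. Write $S_k(z)=\frac1N\sum_{l\le k}z_l$.

**Thresholds.** Place the knots of each nonempty cell $C_j$, in order, at the leaves of a balanced binary tree. A root-to-leaf path has at most $\Lambda=1+\lceil\log_2n\rceil$ nodes. Let $\zeta_j$ have one coordinate per node. For a knot $k\in C_j$ set
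$$t_k=z^0_k+\frac1{\sqrt{p_j\Lambda}}\sum_{I\text{ on the path to }k}\zeta_{j,I},\qquad \nu_k=\frac{k-|H_j|}{|A_j|}\in(0,1].$$

**The new problem.** Collect the variables of both classes in $u=(w,z-z^0,\zeta)$, with $\|u\|^2=\|w\|^2+\|z-z^0\|_n^2+\|\zeta\|^2$. Let $\mathcal U$ be the set where
$$\|w\|\le1,\qquad\|z-z^0\|_n\le3,\qquad\|\zeta_j\|\le6\Lambda\sqrt{p_j}\quad\text{for every cell.}$$
A sample $\xi$ consists of one uniform example from each class. For a knot $k\in C_j$, with $i$ the sampled example of its class, define
$$h_k(u;\xi)=\mathbb 1_{[i\in H_j]}f_i(w)+\mathbb 1_{[i\in A_j]}\big(\phi_j(f_i(w)-t_k)+\nu_kt_k\big)-S_k(z),$$
where $\phi_j(x)=\max_{0\le a\le1}\{ax-\gamma a^2/(2p_j)\}$. Add to this list the zero function and, for each class, the *mean function* $S_N(z)-f_i(w)$. Let $K$ be the length of the list, and write $h_k(u)=\mathbb E\,h_k(u;\xi)$. The reformulated problem is
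$$\min_u\ P(u)=\psi(u)+\max_{k}h_k(u),\tag{2}$$
where $\psi=(\Omega(w)+\Phi(z))/6$ on $\mathcal U$ and $\psi=\infty$ elsewhere. The features now occur only in averages over examples, and $\Phi$ occurs only in the proximal term.

## 3 Method

Lemma 3 below shows that, after rescaling, (2) has the following properties.

**(H)** The set $\mathcal U\supseteq\operatorname{dom}\psi$ is convex, contains $0$ and has diameter at most $1$. Each $h_k(\cdot\,;\xi)$ is convex and $L$-smooth on the whole space. For $a\in\mathcal U$ and $y\in\mathcal U-\mathcal U$,
$$\mathbb E\|\nabla h_k(a;\xi)\|^2\le1,\qquad|\langle\nabla h_k(a;\xi),y\rangle|\le1 .$$

The algorithm keeps an iterate $u$, a slowly moving average $v$, a probability vector $\lambda\in\mathbb R^K$, and a snapshot $(\tilde u,\tilde v,\tilde\lambda)$. Its parameters are a step size $\eta$, a momentum $\theta$, an epoch length $m$ and a batch size $b$. Put $\rho=1/m$ and $\omega=1-\rho-\theta$. At a query point $q$ define
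$$\begin{aligned}
D_k(\xi)&=h_k(\tilde v;\xi)-h_k(q;\xi)-\langle\nabla h_k(q;\xi),\tilde v-q\rangle,\\
r_k(a;\xi)&=h_k(q;\xi)+\langle\nabla h_k(q;\xi),a-q\rangle-\tfrac\rho\theta D_k(\xi),\\
\tilde r_k(\xi)&=h_k(\tilde v;\xi)+\langle\nabla h_k(\tilde v;\xi),\tilde u-\tilde v\rangle .
\end{aligned}$$
Omitting $\xi$ denotes the mean over $\xi$. One full pass per epoch gives $\tilde r$ and $\tilde g=\sum_k\tilde\lambda_k\nabla h_k(\tilde v)$. Each use of the following estimators draws a fresh batch $B$ of $b$ independent samples:
$$\begin{aligned}
\hat r_k(a)&=\tilde r_k+\frac1b\sum_{\xi\in B}\big(r_k(a;\xi)-\tilde r_k(\xi)\big)\qquad\text{(one batch for all $k$)},\\
\hat g(\lambda')&=\tilde g+\frac1b\sum_{\xi\in B}\sum_k\big(\lambda'_k\nabla h_k(q;\xi)-\tilde\lambda_k\nabla h_k(\tilde v;\xi)\big).
\end{aligned}$$
Their means are $r_k(a)$ and $g=\sum_k\lambda'_k\nabla h_k(q)$. The last term of $r_k$ lowers the weight of functions that are poorly predicted by the snapshot. In the analysis it cancels the part of the variance that grows with $L$.

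**Algorithm 1: Accelerated proximal SVRG for symmetric losses**

1. Set $\tilde u=\tilde v=\operatorname{prox}_\psi(0)$, and let $\tilde\lambda$ be uniform.
2. For each epoch:
   - Compute $\tilde r$ and $\tilde g$. Set $(u,v,\lambda)=(\tilde u,\tilde v,\tilde\lambda)$.
   - Repeat $m$ times:
     - $q=\omega v+\rho\tilde v+\theta u$
     - $\lambda'_k\propto\lambda_k^\omega\,\tilde\lambda_k^\rho\exp(\eta\hat r_k(u))$
     - $u^+=\operatorname{prox}_{\eta\psi}(\omega u+\rho\tilde u-\eta\hat g(\lambda'))$
     - $\lambda^+_k\propto\lambda_k^\omega\,\tilde\lambda_k^\rho\exp(\eta\hat r_k(u^+))$
     - $v^+=\omega v+\rho\tilde v+\theta u^+$
     - $(u,v,\lambda)\leftarrow(u^+,v^+,\lambda^+)$
   - Set $(\tilde u,\tilde v,\tilde\lambda)=(u,v,\lambda)$.
3. Return the $w$-part of $\tilde v$.

## 4 Convergence Analysis

We begin with three lemmas that justify the formulation. For $\|w\|\le1$ let $s=f(w)$. Let $s^\downarrow$ be its decreasing rearrangement within each class, let $\bar s$ be the blockwise average of $s^\downarrow$, and put $T_k=S_k(s^\downarrow)$. Sorting does not increase $\ell_\infty$ distances, so
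$$2j-1\le s^\downarrow_k<2j+3\qquad(k\in C_j).\tag{3}$$

**Lemma 1.** *Let $z$ be block-constant. Let $\Pi$ be the maximum, over both classes, of $|T_N-S_N(z)|$ and of $T_k-S_k(z)$ at the knots. Then $\Phi(s)\le\Phi(z)+6\Pi+16\gamma$.*

*Proof.* The sequence $S_k(\bar s)-S_k(z)$ vanishes at $k=0$, equals $T_k-S_k(z)$ at the knots, and is linear between them. It is therefore at most $\Pi$. An index that is not a knot lies fewer than $\gamma N$ places after the preceding knot or $0$. So (3) gives $T_k-S_k(\bar s)\le4\gamma$, and hence $T_k-S_k(z)\le\Pi+4\gamma$ for all $k$.

Take $\sigma\in\partial\Phi(s^\downarrow)$. Sorting $\sigma$ within classes preserves $\Phi^*(\sigma)$ and does not decrease $\langle\sigma,s^\downarrow\rangle$. By the Fenchel equality we may thus assume that $\sigma$ is sorted. Also $|\sigma_k|\le1/N$. Now $\Phi(s)-\Phi(z)\le\langle\sigma,s^\downarrow-z\rangle$. Summing by parts, each class contributes
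$$\sum_{k<N}N(\sigma_k-\sigma_{k+1})\big(T_k-S_k(z)\big)+N\sigma_N\big(T_N-S_N(z)\big)\le2(\Pi+4\gamma)+\Pi.\qquad\blacksquare$$

**Lemma 2.** *Every $u\in\mathcal U$ satisfies $F(w)\le6P(u)+19\gamma$, and $6\min P\le\min F$.*

*Proof.* Let $k\in C_j$ be a knot. Examples in $H_j$ have $s_i\ge2j+3$, and examples outside $H_j\cup A_j$ have $s_i<2j-1$. By (3), the $k$ largest scores are those of $H_j$ together with the $k-|H_j|$ largest in $A_j$.

The sum of the $l$ largest of some numbers $s_i$ equals $\min_t\{lt+\sum_i(s_i-t)_+\}$, with the minimum attained at the $l$-th largest. Therefore
$$T_k=\min_{t\in\mathbb R}\frac1N\Big[\sum_{i\in H_j}s_i+\sum_{i\in A_j}\big((s_i-t)_++\nu_kt\big)\Big],\tag{4}$$
attained at $t=s_k^\downarrow$. Since $x_+-\gamma/(2p_j)\le\phi_j(x)\le x_+$, we get $h_k(u)\ge T_k-S_k(z)-\gamma/2$. Together with the mean functions this gives $\Pi\le\max_kh_k(u)+\gamma/2$. Lemma 1 now proves the first claim.

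For the second claim, let $w$ minimize $F$ and take $z=\bar s$. By (3), $\|z-z^0\|_n^2\le8$. The vector $\bar s$ is an average of within-class permutations of $s$, so $\Phi(\bar s)\le\Phi(s)$.

On the knots of $C_j$, the sequence $s_k^\downarrow-z_k^0$ is nonincreasing with values in $[-2,2]$. It is thus a combination of indicators of prefixes, with coefficients of total absolute value at most $6$. Each prefix is the disjoint union of the leaf sets of at most $\Lambda$ subtrees. Hence some $\zeta_j$ of norm at most $6\sqrt\Lambda\cdot\sqrt{p_j\Lambda}$ gives $t_k=s_k^\downarrow$ at all these knots.

The resulting $u$ lies in $\mathcal U$. By (4), $\max_kh_k(u)=0$, so $6P(u)\le F(w)$. ∎

**Lemma 3.** *After $u$ is divided by $32\Lambda$ and $P$ by $64\Lambda$, condition (H) holds with $L=48\Lambda/\gamma$.*

*Proof.* Before rescaling, $\|u\|^2\le10+216\Lambda^2$ on $\mathcal U$, so the diameter is at most $32\Lambda$.

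The $w$-part and the $z$-part of $\nabla h_k(\cdot\,;\xi)$ each have norm at most $1$. The derivative in $t_k$ is at most $\mathbb 1_{[i\in A_j]}$ in absolute value, and $\|\nabla t_k\|^2\le1/p_j$. Since $\Pr(i\in A_j)=p_j$, we obtain $\mathbb E\|\nabla h_k\|^2\le3$.

On $\mathcal U$ we have $|t_k-z_k^0|\le6\Lambda$. So $|\langle\nabla h_k,y\rangle|\le2+6+12\Lambda$ for $y\in\mathcal U-\mathcal U$.

Finally, $\phi_j$ is convex, $\phi_j'$ takes values in $[0,1]$ and is $(p_j/\gamma)$-Lipschitz, and $\|\nabla(f_i-t_k)\|^2\le2/p_j$. Hence each knot function is convex and $(3/\gamma)$-smooth whenever $f_i$ is convex, $1$-Lipschitz and $(1/\gamma)$-smooth. The other functions are affine. Rescaling gives (H). ∎

To state the convergence theorem, put $\mu=\theta/\eta$, $\psi_\mu=\psi+\frac\mu2\|\cdot\|^2$ and $\operatorname{ent}(\lambda)=\sum_k\lambda_k\log\lambda_k$. Define
$$\mathcal L(u,\lambda)=\psi_\mu(u)+\langle\lambda,h(u)\rangle-\mu\operatorname{ent}(\lambda).$$
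Let $u^*$ minimize $\psi_\mu+\mu\log\sum_ke^{h_k/\mu}$, and let $\lambda_k^*\propto e^{h_k(u^*)/\mu}$. By first-order optimality, this pair is a saddle point of $\mathcal L$. Call its value $\mathcal L^*$, and define
$$\operatorname{gap}(v)=\mathcal L(v,\lambda^*)-\mathcal L^*,\qquad V=\frac{\operatorname{gap}(v)}\mu+\frac12\|u-u^*\|^2+\mathrm{KL}(\lambda^*\|\lambda).$$

**Theorem 1.** *Assume (H). Let $\eta=1/50$, $4\le m\le b$ and $0<\theta\le\min\{1/m,\,1/(7L),\,\eta\}$. Let $V_\tau$ be the value of $V$ at the snapshot after $\tau$ epochs. Then*
$$\mathbb E V_\tau\le\alpha^\tau\Big(\frac2\mu+\log K\Big),\qquad\alpha=\omega^m+\rho\,\frac{1-\omega^m}{1-\omega}\le1-\frac{\theta m}4 .$$
*Moreover, that snapshot satisfies $P(\tilde v)-\min P\le\mu(1+\log K)+\mu V_\tau+2\sqrt{2V_\tau}$.*

The proof bounds the variance of the estimators by quantities that appear with a negative sign in the analysis of one step.

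### 4.1 Bounding the variance

Fix an inner iteration and condition on the past.

**Lemma 4.** *For fixed $a\in\mathcal U$ and fixed $\lambda'$, we have $|\hat r_k(a)-\tilde r_k|\le7$ and*
$$\begin{aligned}
\mathbb E\big(\hat r_k(a)-r_k(a)\big)^2&\le\rho\big(36LD_k+2\|a-\tilde u\|^2\big),\\
\mathbb E\|\hat g(\lambda')-g\|^2&\le4\rho\big(L\langle\lambda',D\rangle+\mathrm{KL}(\lambda'\|\tilde\lambda)\big).
\end{aligned}$$

*Proof.* An epoch starts with $v=\tilde v$, and $v^+-\tilde v=\omega(v-\tilde v)+\theta(u^+-\tilde v)$. Since $\omega\theta/\rho+\theta\le\theta/\rho$, induction gives $v-\tilde v\in\frac\theta\rho(\mathcal U-\mathcal U)$. The same calculation applies to $q-\tilde v$.

Put $e_k=\nabla h_k(q;\xi)-\nabla h_k(\tilde v;\xi)$. Smoothness and convexity give $\|e_k\|^2\le2LD_k(\xi)$ and $0\le D_k(\xi)\le\langle e_k,q-\tilde v\rangle$. Expanding the definitions,
$$r_k(a;\xi)-\tilde r_k(\xi)=\langle e_k,a-\tilde v\rangle-\big(1+\tfrac\rho\theta\big)D_k(\xi)+\langle\nabla h_k(\tilde v;\xi),a-\tilde u\rangle .$$
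By (H), $|\langle e_k,y\rangle|\le\min\{\|e_k\|,2\}$ for $y\in\mathcal U-\mathcal U$. As $\theta\le\rho$, the first two terms together are at most $3\min\{\|e_k\|,2\}$ in absolute value. So the whole expression is bounded by $7$, and its second moment is at most $36LD_k+2\|a-\tilde u\|^2$.

A summand of $\hat g$ equals $\sum_k\lambda_k'e_k+\sum_k(\lambda'_k-\tilde\lambda_k)\nabla h_k(\tilde v;\xi)$. By the inequalities of Jensen and Minkowski, its second moment is at most $4L\langle\lambda',D\rangle+2\|\lambda'-\tilde\lambda\|_1^2$. Pinsker's inequality bounds the last term by $4\,\mathrm{KL}(\lambda'\|\tilde\lambda)$.

Averaging over a batch multiplies both variances by $1/b\le\rho$. ∎

**Lemma 5.** $\mathbb E\,\mathrm{KL}(\lambda'\|\lambda^+)\le\eta^2\,\mathbb E\big[324\rho L\langle\lambda',D\rangle+9\|u^+-u\|^2+30\rho\|u^+-\tilde u\|^2\big]$.

*Proof.* Let $\Delta=\eta(\hat r(u^+)-\hat r(u))$, so that $|\Delta_k|\le14\eta<1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
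$$\mathrm{KL}(\lambda'\|\lambda^+)=\log\sum_k\lambda'_ke^{\Delta_k}-\langle\lambda',\Delta\rangle\le\sum_k\lambda'_k\Delta_k^2 .$$
Split $\Delta/\eta$ into three parts, and bound the expected $\lambda'$-weighted square of each.

- The part $\hat r(u^+)-r(u^+)$ uses a batch independent of $(\lambda',u^+)$. Lemma 4 gives the bound $\rho\,\mathbb E[36L\langle\lambda',D\rangle+2\|u^+-\tilde u\|^2]$.
- The part $r(u^+)-r(u)$ gives at most $\mathbb E\|u^+-u\|^2$, because $\|\nabla h_k(q)\|\le1$.
- The part $r(u)-\hat r(u)$ is correlated with $\lambda'$. However, $\lambda'$ is coordinatewise within a factor $e^{14\eta}$ of the nonrandom distribution proportional to $\lambda_k^\omega\tilde\lambda_k^\rho e^{\eta\tilde r_k}$. Pass to that distribution, apply Lemma 4, and pass back. Since $e^{28\eta}\le2$, the bound is $2\rho\,\mathbb E[36L\langle\lambda',D\rangle+2\|u-\tilde u\|^2]$.

Add these bounds and multiply by $3\eta^2$. The claim follows from $\|u-\tilde u\|^2\le2\|u^+-u\|^2+2\|u^+-\tilde u\|^2$ and $\rho\le1/4$. ∎

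### 4.2 Proof of Theorem 1

**The averaged point.** Let $\ell_k$ be the linearization of $h_k$ at $q$. Then $\ell_k\le h_k$, $\ell_k(\tilde v)=h_k(\tilde v)-D_k$ and $r_k=\ell_k-\frac\rho\theta D_k$. Since $v^+-q=\theta(u^+-u)$, smoothness gives
$$h_k(v^+)\le\omega h_k(v)+\rho h_k(\tilde v)+\theta r_k(u^+)+\tfrac{L\theta^2}2\|u^+-u\|^2 .$$
Average with weights $\lambda^*$, use convexity of $\psi_\mu$, and divide by $\mu$:
$$\frac{\operatorname{gap}(v^+)}\mu\le\frac{\omega\operatorname{gap}(v)+\rho\operatorname{gap}(\tilde v)}\mu+\eta Q+\frac{\eta L\theta}2\|u^+-u\|^2,\tag{5}$$
where $Q=\psi_\mu(u^+)+\langle\lambda^*,r(u^+)\rangle-\mu\operatorname{ent}(\lambda^*)-\mathcal L^*$.

We have $\mathcal L^*\ge\mathcal L(u^*,\lambda')$ and $h(u^*)\ge r(u^*)+\frac\rho\theta D$. Therefore
$$Q\le Q_1+Q_2-\tfrac\rho\theta\langle\lambda',D\rangle,\tag{6}$$
where
$$\begin{aligned}
Q_1&=\psi_\mu(u^+)-\psi_\mu(u^*)+\langle g,u^+-u^*\rangle,\\
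Q_2&=\langle\lambda^*-\lambda',r(u^+)\rangle-\mu\operatorname{ent}(\lambda^*)+\mu\operatorname{ent}(\lambda').
\end{aligned}$$

**The proximal step.** The point $u^+$ minimizes the $1$-strongly convex function
$$a\mapsto\eta\psi_\mu(a)+\eta\langle\hat g,a\rangle+\tfrac\omega2\|a-u\|^2+\tfrac\rho2\|a-\tilde u\|^2 .$$
Let $u^\circ$ be the minimizer with $g$ in place of $\hat g$. It does not depend on the batch used for $\hat g$, and $\|u^+-u^\circ\|\le\eta\|\hat g-g\|$. Hence $\mathbb E\langle g-\hat g,u^+-u^*\rangle\le\eta\,\mathbb E\|\hat g-g\|^2$. Comparing $u^+$ with $u^*$ now gives
$$\begin{aligned}
\eta\,\mathbb EQ_1\le\mathbb E\Big[&\tfrac\omega2\|u-u^*\|^2+\tfrac\rho2\|\tilde u-u^*\|^2-\tfrac12\|u^+-u^*\|^2\\
&-\tfrac\omega2\|u^+-u\|^2-\tfrac\rho2\|u^+-\tilde u\|^2+\eta^2\|\hat g-g\|^2\Big].
\end{aligned}\tag{7}$$

**The weights.** For every probability vector $\pi$,
$$\mathrm{KL}(\pi\|\lambda^+)=\theta\operatorname{ent}(\pi)+\omega\,\mathrm{KL}(\pi\|\lambda)+\rho\,\mathrm{KL}(\pi\|\tilde\lambda)-\eta\langle\pi,\hat r(u^+)\rangle+c,$$
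where $c$ does not depend on $\pi$. Subtract the cases $\pi=\lambda^*$ and $\pi=\lambda'$, take expectations, and drop $-\omega\,\mathrm{KL}(\lambda'\|\lambda)$:
$$\begin{aligned}
\eta\,\mathbb EQ_2\le\mathbb E\big[&\omega\,\mathrm{KL}(\lambda^*\|\lambda)+\rho\,\mathrm{KL}(\lambda^*\|\tilde\lambda)-\mathrm{KL}(\lambda^*\|\lambda^+)\\
&+\mathrm{KL}(\lambda'\|\lambda^+)-\rho\,\mathrm{KL}(\lambda'\|\tilde\lambda)\big].
\end{aligned}\tag{8}$$

**Contraction.** Write $V^+$ and $\tilde V$ for the values of $V$ at the new state and the snapshot. Combining (5)–(8) with Lemmas 4 and 5,
$$\begin{aligned}
\mathbb EV^+\le\omega V+\rho\tilde V+\mathbb E\Big[&\eta\rho\big(328\eta L-\tfrac1\theta\big)\langle\lambda',D\rangle+\big(9\eta^2+\tfrac{\eta L\theta-\omega}2\big)\|u^+-u\|^2\\
&+\rho\big(30\eta^2-\tfrac12\big)\|u^+-\tilde u\|^2+\rho(4\eta^2-1)\,\mathrm{KL}(\lambda'\|\tilde\lambda)\Big].
\end{aligned}$$
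All four coefficients are negative, since $\eta=1/50$, $L\theta\le1/7$ and $\omega\ge1/2$. Thus $\mathbb EV^+\le\omega V+\rho\tilde V$.

Iterating $m$ times from $V=\tilde V$ gives the factor $\alpha$. As $\omega^m\le e^{-1}$ and $\theta\le\rho$,
$$1-\alpha=(1-\omega^m)\frac\theta{\rho+\theta}\ge\frac{\theta m}4 .$$

**Initial and final values.** The starting point $u_0$ satisfies $\psi(u_0)+\frac12\|u_0\|^2\le\psi(u^*)+\frac12$. Each $h_k$ is $1$-Lipschitz on $\mathcal U$ and $\mu\le1$, so $\operatorname{gap}(u_0)\le3/2$. Hence $V_0\le2/\mu+\log K$.

Optimality of $\lambda^*$ gives $\max_kh_k(u^*)\le\langle\lambda^*,h(u^*)\rangle-\mu\operatorname{ent}(\lambda^*)$. Consequently
$$P(v)\le\mathcal L^*+\operatorname{gap}(v)+2\|v-u^*\|.$$
Strong convexity gives $\frac\mu2\|v-u^*\|^2\le\operatorname{gap}(v)\le\mu V$. Evaluating $\mathcal L(\cdot,\lambda^*)$ at a minimizer of $P$ gives $\mathcal L^*\le\min P+\mu(1+\log K)$. These three bounds prove the last claim. ∎

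### 4.3 Complexity analysis

We count real arithmetic operations, including $\exp$ and $\log$. An *access* reads one example.

**Theorem 2.** *In both cases of Section 2, a point with $F(w)\le\min F+\epsilon$ can be found with probability $1-\delta$ using*

- *$\tilde O(n+\sqrt n\,\Gamma)$ accesses;*
- *$\tilde O(\Gamma)$ proximal steps for $\Omega$, and as many for $\Phi$, each of size $O(\min\{n,\Gamma\})$;*
- *$\tilde O(nd+\sqrt n\,d\,\Gamma+\Gamma\min\{n,\Gamma\})$ further operations and $O(n+d)$ working memory.*

*If proximal steps take time nearly linear in their number of variables, the total time is $\tilde O(nd+\sqrt n\,d\,\Gamma)$ whenever $\Gamma\le d\sqrt n$ or $d\ge\sqrt n$.*

*Proof.* **One ball.** Take
$$\gamma=\min\Big\{1,\frac\epsilon{25GMR}\Big\},\qquad\gamma'=\frac\gamma{64\Lambda},\qquad\theta=\frac{\eta\gamma'}{2(1+\log K)},$$
with $b=4\lceil\sqrt n\rceil$ and $m=\min\{b,\lfloor1/\theta\rfloor\}$. These values satisfy the conditions of Theorem 1.

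By Markov's inequality, after $\tilde O(1/(\theta m))$ epochs we have $V\le\gamma'^2/64$ with probability $1-\delta$. The rescaled problem (2) is then solved to accuracy $\gamma'$. By Lemma 2, the error in $F$ is at most $25\gamma GMR\le\epsilon$ in the original units.

This takes $\tilde O(1/\gamma)$ inner iterations and $\tilde O(1+1/(\gamma\sqrt n))$ epochs. Each epoch makes $O(n+mb)=O(n)$ accesses. The normalized scores at the center have absolute value at most $\|w_0\|/R$, which bounds the number of cells. So
$$K=O\big(\min\{n,\ 1/\gamma+\|w_0\|/R\}\big).\tag{9}$$

**One iteration.** The proximal map of $\psi$ splits into a step for $\Omega$, a step of size at most $K$ for $\Phi$, and projections of the $\zeta_j$ onto balls. The trees have $O(K)$ nodes in total.

To form $\hat r$, we need the batch averages of every $h_k$ and of a constant number of its directional derivatives, at $q$ and at $\tilde v$. Let $s_i$ be the score of a sampled example and $s_i'$ its directional derivative. The function $\phi_j$ has three quadratic or linear pieces. Each average is therefore a combination of sums of $1,s_i,s_i^2,s_i',s_is_i'$, taken over sampled members of $H_j$, or over sampled members of $A_j$ with $s_i$ in an interval. Sort the batch by cell, and sort its members in each $A_j$ by score. Each example lies in at most three sets $A_j$. Prefix sums and binary search then give all these sums in $\tilde O(b+K)$ operations.

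In $\hat g$, the term at $q$ gives $x_i$ the coefficient
$$\frac1b\sum_j\sum_{\text{knots }k\in C_j}\lambda'_k\big(\mathbb 1_{[i\in H_j]}+\mathbb 1_{[i\in A_j]}\phi_j'(s_i-t_k)\big),$$
apart from the mean function. It is computed in the same way, by sorting the thresholds of each cell and taking prefix sums of $\lambda'_k$ and $\lambda'_kt_k$. The term at $\tilde v$ is treated identically. The $z$-part and the $\zeta$-part are prefix sums and subtree sums.

An inner iteration thus costs $\tilde O(bd+K)$. The same procedure computes a snapshot in $\tilde O(nd)$ operations. Only $O(1)$ vectors of length $d$ or $O(n)$ are stored.

**The two cases.** In the convex case take $w_0=0$, and the proof is complete.

In the strongly convex case, $\Phi\circ f$ is $2GM$-Lipschitz, so $F(0)-\min F\le\epsilon_0:=2G^2M^2/\beta$. Put $\epsilon_l=2^{-l}\epsilon_0$ and $R_l=\sqrt{2\epsilon_l/\beta}$. If $w_l$ has error at most $\epsilon_l$, the minimizer lies within $R_l$ of it. Solving on that ball to accuracy $\epsilon_{l+1}$ gives $w_{l+1}$.

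Start from $w_0=0$ and stop once $\epsilon_l\le\epsilon$. There are $O(\log(2\Gamma))$ stages, among which we divide $\delta$. In each stage $GMR_l/\epsilon_{l+1}=O(\Gamma)$ and $\|w_l\|/R_l\le2R_0/R_l=O(\Gamma)$. By (9), every stage obeys the stated bounds. ∎

The argument extends beyond linear scores, and in that setting it meets a known lower bound.

**Theorem 3.** *Let $\Phi$ also be nondecreasing in each coordinate, and let $f_1,\dots,f_n$ be arbitrary convex $M$-Lipschitz functions on $\mathbb R^d$. Let an access return the value, a subgradient and a proximal point of one $f_i$. Then $\tilde O(n+\sqrt n\,\Gamma)$ accesses suffice to reach accuracy $\epsilon$ with probability $1-\delta$.*

*Proof.* After normalization, replace each $f_i$ by its Moreau envelope with parameter $\gamma$. The envelope is convex, $1$-Lipschitz and $(1/\gamma)$-smooth, and $O(1)$ accesses give its value and gradient. This changes $F$ by at most $\gamma$.

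Omit the mean functions. They are unnecessary in Lemma 1, because now $\sigma_N\ge0$, so $\Pi$ can be the maximum of $0$ and the knot terms. Lemmas 2 and 3 hold as proved, with the minimum of $F$ taken over the ball. The access count in Theorem 2 depends on $K\le n+3$ only through $\log K$. ∎

Woodworth and Srebro (2016, Theorem 5) consider the plain average of $n\ge2$ convex $M$-Lipschitz functions on a ball of radius $R$. For $\epsilon<MR/(10\sqrt n)$ and sufficiently large dimension, they show that every randomized algorithm needs $\Omega(n+\sqrt n\,MR/\epsilon)$ such accesses to reach expected error $\epsilon$. Their proximal oracle is restricted to the ball. It agrees with ours if we work in the ball of radius $(1-\gamma)R$, which adds error at most $\gamma MR$.

The average satisfies our assumptions with $G=1$. Theorem 3 is therefore optimal up to logarithms in this range, and adding $\epsilon\|w\|^2/R^2$ transfers the conclusion to the strongly convex case. Within this class of aggregates, the average is already the hardest.

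## 5 Applications

We now verify the proximal condition of Theorem 2 for the standard ROC measures. Let $e_+(x)$ be the fraction of positives with $s_i-1\le x$, and let $e_-(x)$ be the fraction of negatives with $s_i>x$. Define
$$\Phi(s)=\int_{\mathbb R}\Upsilon\big(e_+(x),e_-(x)\big)\,dx.\tag{10}$$
Here $\Upsilon:[0,1]^2\to\mathbb R$ vanishes on both axes, is supermodular, is concave and $G$-Lipschitz in each argument, and can be evaluated in constant time.

| Hinge surrogate of | $\Upsilon(e_+,e_-)$ | $G$ |
|---|---|---|
| AUC | $e_+e_-$ | $1$ |
| Partial AUC on $[0,\beta_-]$ | $e_+\min\{e_-/\beta_-,1\}$ | $1/\beta_-$ |
| Two-way partial AUC | $\min\{e_+/\beta_+,1\}\min\{e_-/\beta_-,1\}$ | $1/\min\{\beta_+,\beta_-\}$ |
| Break-even point | $\min\{e_+,\,e_-n_-/n_+\}$ | $\max\{1,n_-/n_+\}$ |

For example, the first row is the average of $(1-s_i+s_j)_+$ over positives $i$ and negatives $j$. The second restricts this average to the top $\beta_-$ fraction of negatives. In the first three rows, $G$ does not depend on the class imbalance.

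**Corollary 1.** *For every loss (10), the proximal steps for $\Phi$ fit within the operation count of Theorem 2.*

*Proof.* Shift the positive scores by $-1$. Then $\Phi$ is the Lovász extension of the submodular function
$$W(A)=\Upsilon\big(1-|A_+|/n_+,\ |A_-|/n_-\big),$$
where $A_\pm$ are the two classes within $A$. So $\Phi$ is convex, symmetric and Lipschitz as required.

A Lagrange multiplier, located by bisection, absorbs the ball constraint into the quadratic. It remains to minimize $\Phi(z)+\frac c2\|z-a\|_n^2$ for a block-constant $a$. We use the level-set theorem for Lovász extensions (Bach, 2013, Chapter 8). It says that for the solution $z$ and every $x$, the sets $\{z>x\}$ and $\{z\ge x\}$ are the smallest and largest minimizers of
$$W(A)+c\sum_{i\in A}(x-a_i)/n_{y_i}.$$

By symmetry, $z_i$ is a nondecreasing function of $a_i$ within each class. After sorting the blocks by decreasing $a_i$, it therefore suffices to search over pairs of prefixes. Submodularity makes the array of their values a Monge array. Its leftmost row minima are monotone, so divide and conquer finds a minimizer $A$ in $O(K\log K)$ operations.

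Level sets at higher thresholds lie inside $A$, and those at lower thresholds contain $A$. The two remaining searches thus involve disjoint sets of blocks. Each round of bisection on $x$ costs $O(K\log K)$ in total and halves the uncertainty in every coordinate.

Finally, the steps need not be exact. Within an iteration, optimality of $u^+$ was used only in (7), whose terms are $O(1)$-Lipschitz in $z$. A feasible answer with error $\iota$ therefore adds $O(\iota)$ to the one-step inequality and $O(\iota/\theta)$ to $\mathbb EV_\tau$. Inverse-polynomial precision suffices, and this takes logarithmically many rounds. ∎

The normalized structural hinge losses for the F-measure (Joachims, 2005) and average precision (Yue et al., 2007) are symmetric maxima of affine functions with coefficients $O(1/n_{y_i})$. Theorem 2 applies to them, although we have not proved that their proximal steps take nearly linear time.

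Theorem 3 covers the spectral risks $\sum_k\sigma_kf^\downarrow_k(w)$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$, for which $G=n\sigma_1$.

## 6 Conclusion

The identity behind VRSPAM is special to the square loss, but the benefit of variance reduction extends to every symmetric convex Lipschitz loss. Each such loss can be minimized with $\tilde O(n+\sqrt n\,\Gamma)$ accesses. For the main ROC measures, this reaches statistical accuracy in nearly linear time.

The results are theoretical, and the constants have not been tuned. Optimality is proved in the oracle model of Theorem 3; we do not claim a time lower bound for linear scores. The rate for $F$ is the one appropriate to nonsmooth losses, so it does not replace the linear rate known for the square loss. A nearly linear-time proximal step for the average-precision surrogate would extend bound (1) to that measure.
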